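# Attraction of Newton-type methods to critical solutions of complementarity systems beyond 2-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** The known results on attraction of Newton-type methods to critical solutions of constrained equations assume 2-regularity in a feasible null direction of the Jacobian, and give linear convergence with ratio $1/2$. For smooth constrained reformulations of complementarity systems, we prove attraction theorems that apply when no such direction exists. They cover the constrained Gauss–Newton method, and the constrained Levenberg–Marquardt method with regularization exponent above 2. The main result concerns a monotone nonlinear complementarity problem with Lipschitzian second derivative, at an isolated solution where the natural residual provides a square-root error bound. From strictly feasible points whose complementarity products are small and of comparable size, the methods converge in exactly one of three ways: quadratically, with ratio $1/2$, or with the golden ratio $(\sqrt5-1)/2$. The last case occurs precisely when the linearized problem has a nonzero solution, and then 2-regularity fails in every feasible null direction. The null space can have any dimension. For nonmonotone systems with possibly nonisolated solutions, we obtain the golden ratio from an open set of starting points, under a regularity condition whose main part is invertibility of a matrix pencil on a disk. Under further assumptions, this set can be chosen not to be asymptotically thin.

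**Keywords** Newton-type methods · constrained equations · critical solutions · 2-regularity · Gauss–Newton method · Levenberg–Marquardt method · monotone complementarity problem

**Mathematics Subject Classification** 47J05 · 90C33 · 65K15

## 1 Introduction

Griewank [7] showed that Newton's method converges linearly to a regular singularity from a large starlike domain. Izmailov, Kurennoy and Solodov [10] extended this to perturbed Newton methods and related it to critical solutions [11], at which the Lipschitzian error bound fails. Constrained equations were treated in [6] for null directions pointing into the interior of the constraint set, and by Izmailov and Solodov [12] for tangential directions. Reformulations of complementarity problems with less smoothness are studied in [5, 15]. The attraction results of [5, 6, 10, 12, 15] all assume 2-regularity in a null direction of the Jacobian, and all give the ratio $1/2$.

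Without 2-regularity, there is no attraction theorem for general equations. Griewank and Osborne [8] found that, already with a one-dimensional null space, Newton's method can converge with a ratio of about $2/3$, diverge, or behave chaotically, depending on a parameter. Rates for several types of singularity are also derived in [2]. Other analyses of Levenberg–Marquardt-type methods use Hölderian error bounds [1] or alignment conditions [3], and give upper bounds on the rate.

An experiment in [12, Example 5.1] suggests that complementarity problems behave better. For the nonlinear complementarity problem (NCP) with $F(x)=x^2$, there is no null direction of 2-regularity. The constrained Gauss–Newton iterates were nevertheless seen to converge linearly, with an unidentified ratio above $1/2$.

We show that this is an instance of a general law, and that the ratio is
$$\varphi=(\sqrt5-1)/2=0.618\ldots$$
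The scalar example is a singularity of the kind considered in [8], and computing its ratio is elementary. Our contribution is to prove that the same behavior is stable for null spaces of any dimension, with tangential constraints, and in the presence of other degenerate components that decay at a different rate. For a monotone NCP with Lipschitzian second derivative, the only further assumption needed is a square-root error bound at an isolated solution. Theorem 5.1 then determines the rate from all well-centered strictly feasible points near the solution: it is quadratic, or linear with ratio $1/2$, or linear with ratio $\varphi$.

We borrow two ideas. From [12] we take the device of estimating a constrained step by comparison with a feasible point. From the analysis of interior-point methods without strict complementarity (see, e.g., [14]) we take the use of different scales for different groups of variables.

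Section 2 introduces the condition that replaces 2-regularity. Section 3 proves attraction from an open set, for nonlinearities of any order $m\ge2$. Section 4 gives conditions, for $m=2$, under which the domain of attraction contains a cone. Section 5 treats the monotone NCP, and Section 6 lists what remains open.

All norms are Euclidean unless stated otherwise. For vectors, $x\circ y$ and $x/y$ are the componentwise product and quotient, and inequalities are componentwise. We write $x_I$ for a subvector, $\mathbf 1$ for a vector of ones, and $\mathcal I$ for the identity. A sequence $\{u^k\}$ converges to $\bar u$ *with ratio* $\rho$ if $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to\rho<1$.

## 2 Problem setting and preliminaries

Let $u=(w,p,q)\in\mathbb R^l\times\mathbb R^n\times\mathbb R^n$ and $H:\mathbb R^{l+2n}\to\mathbb R^{l+n}$. We study the complementarity system
$$\Phi(u)=(H(u),\,p\circ q)=0,\qquad u\in P=\mathbb R^l\times\mathbb R^n_+\times\mathbb R^n_+. \tag{1}$$
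It includes Karush–Kuhn–Tucker systems with slack variables. It also includes the NCP
$$x\ge0,\quad F(x)\ge0,\quad\langle x,F(x)\rangle=0, \tag{2}$$
for which $u=(x,y)$ and $H(u)=F(x)-y$.

Fix $\sigma\ge0$ and $\tau>2$. By *the method* we mean the iteration that passes from $u\in P$ to $u^+=u+v$, where $v$ solves
$$\text{minimize }\ \|\Phi(u)+\Phi'(u)v\|^2+\sigma\|\Phi(u)\|^\tau\|v\|^2\ \text{ subject to }\ u+v\in P. \tag{3}$$
This convex quadratic program is bounded below, hence solvable. For $\sigma=0$ we get the constrained Gauss–Newton (GN) method, and $\tau$ may then be chosen freely in the analysis. For $\sigma>0$ we get the constrained Levenberg–Marquardt (LM) method.

Let $\bar u$ solve (1). Put $L=H'(\bar u)$ and $R(h)=H(\bar u+h)-Lh$. We assume that
$$R(h)=G(h)+O(\|h\|^{m+1}),\qquad R'(h)=G'(h)+O(\|h\|^m), \tag{4}$$
where $G$ is a homogeneous polynomial mapping of degree $m\ge2$. The main case is $m=2$. In that case we assume that $H$ has a Lipschitzian second derivative near $\bar u$, which gives (4) with $G(h)=\frac12H''(\bar u)[h,h]$.

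The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $\bar v$ if no nonzero $\eta\in\ker\Phi'(\bar u)$ satisfies $\Phi''(\bar u)[\bar v,\eta]\in\operatorname{im}\Phi'(\bar u)$. For $\bar v\ne0$ and $\alpha>0$, let
$$K_\alpha(\bar v)=\Big\{\bar u+h\ \Big|\ 0<\|h\|\le\alpha,\ \big\|h/\|h\|-\bar v/\|\bar v\|\big\|\le\alpha\Big\}.$$
The following is a special case of [12, Theorem 3.1 and Corollary 4.1].

**Theorem 2.1** *Let $m=2$, and let $\Phi$ be 2-regular at $\bar u$ in a nonzero direction $\bar v\in\ker\Phi'(\bar u)$. Suppose that $(\bar u+\ker\Phi'(\bar u))\cap K_\alpha(\bar v)\subset P$ for some $\alpha>0$. Then, for a possibly smaller $\alpha$, every $u^0\in P\cap K_\alpha(\bar v)$ generates a unique sequence, which converges to $\bar u$ with ratio $1/2$.*

### The scalar model

For $s\ge0$, define
$$\delta(s)=\frac1{m+s},\quad\rho(s)=1-\delta(s),\quad\psi(s)=\frac{\delta(s)}{\rho(s)^m},\quad\kappa(s)=\frac{(m-1)\psi(s)}{s+m-1}.$$

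*Example 2.1* Let $n=1$ and $F(x)=x^m$. Take $x,y>0$ and put $s=y/x^m$. The Newton step gives
$$x^+=\rho(s)x,\qquad y^+=\delta(s)y,\qquad s^+=s\psi(s).$$
This step is feasible, so it is also the GN step.

**Lemma 2.1** *For every $s_0>0$, the sequence $s_{k+1}=s_k\psi(s_k)$ converges monotonically and geometrically to a number $s_*\in[0,1)$ that depends only on $m$. For $m=2,3$, the number $\rho_*=\rho(s_*)$ is the positive root of $\rho+\rho^m=1$. For $m\ge4$ we have $s_*=0$ and $\rho_*=1-1/m$. In all cases,*
$$\rho_*>1/2,\qquad1-\rho_*\le\rho_*^m,\qquad\kappa(s_*)<1.$$

*Proof* The function $\psi(s)=(s+m)^{m-1}/(s+m-1)^m$ is strictly decreasing, and $\psi(1)=(1+1/m)^m/(m+1)<1$. The value $\psi(0)$ is $2$ for $m=2$, is $9/8$ for $m=3$, and is less than $3/(m-1)\le1$ for $m\ge4$. Let $s_*$ be the root of $\psi=1$ if $m\le3$, and let $s_*=0$ otherwise. The derivative
$$(s\psi(s))'=\frac{m(m-1)\psi(s)}{(s+m)(s+m-1)}$$
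is positive, and is less than $1$ at $s_*$. The assertions follow. ∎

For $m=2$ we find $\rho_*=s_*=\kappa(s_*)=\varphi$. This identifies the ratio observed in [12, Example 5.1].

### The regularity condition

Interchanging $p_i$ and $q_i$ changes neither the form of (1) nor the method. We may therefore assume $\bar q=0$. Let $B=\{i\mid\bar p_i>0\}$, and split the remaining indices into two sets $J$ and $D$. Both this splitting and the naming of $p_i,q_i$ for $i\notin B$ are at our disposal.

For $h=(h^w,h^p,h^q)$, write $h_D=(h^p_D,h^q_D)$. Define the subspaces
$$E=\{h\mid h^q_{B\cup J}=0\},\qquad N=E\cap\ker L,\qquad V=\{h\in N\mid h_D=0\},$$
$$N_1=N\cap V^\perp,\qquad\Lambda=(LE)^\perp .$$
Let $\Pi$ be the orthogonal projector onto $\Lambda$. Since $\dim E=l+n+|D|$, we have
$$\dim N=|D|+\dim\Lambda. \tag{5}$$
We also note that
$$z\mapsto\big((\mathcal I-\Pi)Lz,\ z^q_B,\ z^q_J\big)\quad\text{is a bijection of $N^\perp$ onto }LE\times\mathbb R^B\times\mathbb R^J. \tag{6}$$
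Indeed, a vector mapped to zero lies in $E$, hence in $N$, and the dimensions agree.

For $\zeta\in\mathbb R^J$, let $\iota(\zeta)$ be the vector with $q_J=\zeta$ and all other components zero. Define $A:V\to\mathbb R^J$, $C:\mathbb R^J\to\Lambda$ and $g:V\to\Lambda$ by
$$A\xi=\xi^p_J,\qquad C\zeta=-\Pi L\iota(\zeta),\qquad g(\xi)=\Pi G(\xi).$$
For every $h$, we then have
$$\Pi Lh=-Ch^q_J+O(\|h^q_B\|). \tag{7}$$
Finally, set
$$W(\xi,\zeta)=C\operatorname{diag}(\zeta/A\xi)A,\qquad Q_hv=h^q_D\circ v^p_D+h^p_D\circ v^q_D,$$
$$\Omega_m=[s_*,1]\cup\{\lambda\in\mathbb C\mid|\lambda-s_*|\le\kappa(s_*)|\lambda|\}.$$
Using $1-\varphi^2=\varphi$, one finds that $\Omega_2$ is the disk $|\lambda-1|\le\varphi$. For $m\ge4$, $\Omega_m=[0,1]$.

**Definition 2.1** A triple $(\bar\xi,\bar\zeta,\bar d)\in V\times\mathbb R^J_+\times N_1$ is *admissible* if:

- **(A1)** $\bar d_D>0$, and $Q_{\bar d}$ maps $N_1$ bijectively onto $\mathbb R^D$;
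- **(A2)** $\bar\xi\ne0$, $A\bar\xi>0$ and $C\bar\zeta=g(\bar\xi)$;
- **(A3)** with $\bar W=W(\bar\xi,\bar\zeta)$, the complexified operator $g'(\bar\xi)+\lambda\bar W$ is invertible for all $\lambda\in\Omega_m$.

Condition (A1) is vacuous when $D=\emptyset$. We shall also use the polyhedron
$$Z=\{\zeta\ge0\mid C\zeta=g(\bar\xi)\}.$$

**Proposition 2.1** *Let $(\bar\xi,\bar\zeta,\bar d)$ be admissible. Then the error bound $\operatorname{dist}(u,\Phi^{-1}(0))=O(\|\Phi(u)\|)$ fails as $u\in P$ tends to $\bar u$. If $m=2$ and $Z$ is bounded, then $\Phi$ is not 2-regular at $\bar u$ in any feasible direction from $\ker\Phi'(\bar u)$.*

*Proof* By Euler's identity, $(g'(\bar\xi)+\bar W)\bar\xi=(m+1)g(\bar\xi)$. Hence $g(\bar\xi)\ne0$ and $C\neq0$.

For small $t>0$ we have $\bar u+t\bar\xi\in P$ and $\Phi(\bar u+t\bar\xi)=O(t^m)$. The error bound would give zeros $\bar u+h$ of $\Phi$ with $h=t(\bar\xi+o(1))$. Such a zero has $p_{B\cup J}>0$, so $h\in E$. Then $0=\Pi H(\bar u+h)=t^m(g(\bar\xi)+o(1))$, which is impossible.

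Now let $m=2$, let $Z$ be bounded, and let $v\in\ker\Phi'(\bar u)$ be feasible. Then $v^q_B=0$, $v^q_J\ge0$ and $Cv^q_J=0$, so $v^q_J=0$. For $\eta\in V\subset\ker\Phi'(\bar u)$, it follows that $\Phi''(\bar u)[v,\eta]=(H''(\bar u)[v,\eta],0)$. The image of $\Phi'(\bar u)$ contains $(LE+\operatorname{im}C)\times\{0\}$, and $LE+\operatorname{im}C$ has codimension less than $\dim\Lambda=\dim V$. Thus some nonzero $\eta\in V$ violates 2-regularity. ∎

## 3 Constrained Gauss–Newton and Levenberg–Marquardt methods

In this section we fix an admissible triple and assume that
$$\rho_*^\tau<1-\rho_*. \tag{8}$$
Condition (8) implies $\tau>m$, and is equivalent to $\tau>m$ for $m=2,3$.

A *scale* is a triple $(t,r,s)$ with $t,r>0$ and $s\in(s_*,1]$ such that $a=st^m$ satisfies $at\le r^2$. Given a scale and a point $u=\bar u+h\in P$, write
$$h=t\xi+rd+z,\quad(\xi,d,z)\in V\times N_1\times N^\perp,\qquad\zeta=q_J/a.$$
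Put
$$b=s\big(C\zeta-g(\xi)\big),\qquad e=t+\frac rt+\frac{t^m}r+\frac{t^\tau}a,\qquad\chi=\frac{\|z\|}r+\frac{\|q_B\|+\|\Phi(u)\|^{\tau/2}}a,$$
$$\gamma=\gamma(u;t,r,s)=\|\xi-\bar\xi\|+\|\zeta-\bar\zeta\|+\|d-\bar d\|+e+\chi.$$
The next iterate is measured in the scale
$$t^+=\rho(s)t,\qquad r^+=r/2,\qquad s^+=s\psi(s). \tag{9}$$
Here $a^+=\delta(s)a$, and (9) is again a scale because $4\rho\delta\le1$.

The plan is to show that the defect $b$ contracts, while $\xi$, $\zeta$ and $d$ move by summable amounts. The contraction is governed by the operator
$$S(s)=\kappa(s)\,g'(\bar\xi)\big(g'(\bar\xi)+s\bar W\big)^{-1}$$
on $\Lambda$.

**Lemma 3.1** *If $\gamma$ is small enough, then (3) has a unique solution, and the coordinates of $u^+$ in the scale (9) satisfy*
$$\|\xi^+-\xi\|+\|\zeta^+-\zeta\|+\|d^+-d\|=O(\|b\|+e+\chi), \tag{10}$$
$$b^+=S(s)b+O(\gamma\|b\|+e+\chi),\qquad\chi^+=O(e). \tag{11}$$
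*The threshold for $\gamma$ and the constants do not depend on $u$ or on the scale.*

*Proof* Write $\rho,\delta,\psi$ for the values at $s$. The definitions and (4) give $b=O(\gamma)$ and
$$h/t=\xi+O(e),\qquad h_D/r=\bar d_D+O(\gamma),\qquad q_B=O(\chi a),$$
$$R(h)=t^m(G(\xi)+O(e)),\qquad R'(h)=t^{m-1}(G'(\xi)+O(e)).$$
By (A3), the operator $g'(\xi)+sW(\xi,\zeta)$ has a uniformly bounded inverse. We divide the rows of $\Phi$ into $H$-, $B$-, $J$- and $D$-rows.

*Step 1: a weighted bound for the inverse Jacobian.* Let $T_1=\Phi'(u)$. Let $T_0$ be obtained from $T_1$ by deleting the term $q_B\circ v^p_B$ from the $B$-rows. For $v=t\eta+rd^\circ+z^\circ$ with $(\eta,d^\circ,z^\circ)\in V\times N_1\times N^\perp$, and for a residual $\omega$, put
$$|||v|||=\|\eta\|+\|d^\circ\|+\frac{\|z^\circ\|}{t^m}+\frac{\|v^q_J\|}a+\frac{\|v^q_B\|}{at},\qquad|\omega|=\frac{\|\omega_H\|}{t^m}+\frac{\|\omega_{B\cup J}\|}{at}+\frac{\|\omega_D\|}{r^2}.$$
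Note that $|\omega|\le3\|\omega\|/(at)$. We claim that
$$|||v|||=O(|T_iv|),\qquad i=0,1. \tag{12}$$

Let $\Theta=|T_iv|+\gamma|||v|||$. We have $v/t=\eta+O(e|||v|||)$. The $B$-, $J$-, $D$- and $H$-rows give, in this order,
$$\frac{v^q_B}{at}=O(\Theta),\qquad\frac{v^q_J}a=-\frac{\zeta\circ A\eta}{A\xi}+O(\Theta),$$
$$Q_{\bar d}\,d^\circ=O(\Theta),\qquad\frac{Lz^\circ}{t^m}+G'(\xi)\eta=O(\Theta).$$
Apply $\Pi$ to the last relation, and use (7) and the first two relations. This yields $(g'(\xi)+sW(\xi,\zeta))\eta=O(\Theta)$. Hence $\eta$ and $v^q_J/a$ are $O(\Theta)$. So is $d^\circ$, by (A1), and so is $z^\circ/t^m$, by (6). Thus $|||v|||=O(\Theta)$, which gives (12) for small $\gamma$.

In particular, $T_0$ and $T_1$ are invertible, and the solution of (3) is unique.

*Step 2: an approximate Newton point.* Now set
$$\eta=(g'(\xi)+sW(\xi,\zeta))^{-1}b,\qquad\tilde\xi=\xi+\frac\delta\rho\eta,\qquad\tilde\zeta=\zeta-\frac{\zeta\circ A\eta}{A\xi}.$$
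Let $\tilde h=\rho t\tilde\xi+\frac r2d+\tilde z$, where $\tilde z\in N^\perp$ is defined through (6) by
$$\tilde z^q_B=0,\qquad\tilde z^q_J=\delta a\tilde\zeta,\qquad(\mathcal I-\Pi)\big(L\tilde z/t^m+G(\xi)+\delta G'(\xi)(\eta-\xi)\big)=0.$$
Then $\tilde z=O(t^m)$ and $(\tilde h-h)/t=\delta(\eta-\xi)+O(e)$.

Consider $\omega=\Phi(u)+T_0(\tilde h-h)$. By construction, $\omega_B=0$ and $(\mathcal I-\Pi)\omega_H=O(et^m)$. Since $g'(\xi)\xi=mg(\xi)$ and $1-m\delta=s\delta$,
$$\begin{aligned}\Pi\omega_H/t^m&=-\delta sC\tilde\zeta+g(\xi)+\delta g'(\xi)(\eta-\xi)+O(e)\\&=\delta\big((g'(\xi)+sW(\xi,\zeta))\eta-b\big)+O(e)=O(e).\end{aligned}$$
The remaining rows satisfy
$$\omega_J/(at)=\delta A\xi\circ\tilde\zeta+\delta\zeta\circ(A\eta-A\xi)+O(e)=O(e),$$
$$\omega_D=Q_h(\tilde h-h/2)=Q_h(\tilde z-z/2)=O(r^2(e+\chi)).$$
Thus $|\omega|=O(e+\chi)$.

*Step 3: a feasible comparison point.* Let $u'=\bar u+h'$ solve $\Phi(u)+T_0(h'-h)=0$. By (12), $|||h'-\tilde h|||=O(e+\chi)$. Therefore
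$$(h'-h)/t=-\delta\bar\xi+O(\gamma),\qquad h'_D=\tfrac r2(\bar d_D+O(\gamma)).$$
For small $\gamma$, this gives $p'_B>0$, $0<p'_J<p_J$ and $h'_D>0$. The $B$- and $J$-rows give $q'_B=0$ and $q'_J=q_J\circ(p_J-p'_J)/p_J\ge0$. Hence $u'\in P$.

The only nonzero part of $\Phi(u)+\Phi'(u)(u'-u)$ is $q_B\circ(p'_B-p_B)=O(\chi at)$. Also, $\|\Phi(u)\|^{\tau/2}\|u'-u\|=O(\chi at)$. Optimality in (3) now implies $\Phi(u)+\Phi'(u)(u^+-u)=O(\chi at)$, and hence $T_1(u^+-u')=O(\chi at)$. By (12),
$$|||u^+-\bar u-\tilde h|||=O(e+\chi).$$

*Step 4: the new coordinates.* The last estimate gives $(\xi^+,\zeta^+,d^+)=(\tilde\xi,\tilde\zeta,d)+O(e+\chi)$, which proves (10). It also gives $z^+=O(t^m)$ and $q^+_B=O(at)$. Consequently $\Phi(u^+)=O(t^2)$ and $\chi^+=O(e)$. Finally,
$$\begin{aligned}b^+&=s\psi\,(C\tilde\zeta-g(\tilde\xi))+O(e+\chi)\\&=\psi\Big(b-sW(\xi,\zeta)\eta-\frac{s\delta}\rho g'(\xi)\eta\Big)+O(\|b\|^2+e+\chi)\\&=\kappa(s)g'(\xi)\eta+O(\|b\|^2+e+\chi).\end{aligned}$$
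Replacing $(\xi,\zeta)$ by $(\bar\xi,\bar\zeta)$ in the operators costs $O(\gamma\|b\|)$. This proves (11). ∎

**Theorem 3.1** *Assume (4) and (8), and let $(\bar\xi,\bar\zeta,\bar d)$ be admissible. For $\bar\gamma>0$, let $U$ be the set of all $u\in P$ with $\gamma(u;t,r,1)<\bar\gamma$ for some scale $(t,r,1)$. Then $U$ is open relative to $P$, and its closure contains $\bar u$.*

*If $\bar\gamma$ is small enough, every $u^0\in U$ generates a unique sequence, which converges to $\bar u$ with ratio $\rho_*$. More precisely, the limits*
$$\xi^\infty=\lim_{k\to\infty}\frac{u^k-\bar u}{\rho_*^k}\in V\setminus\{0\},\qquad\lim_{k\to\infty}2^k(p^k_D,q^k_D)>0,\qquad\zeta^\infty=\lim_{k\to\infty}\frac{q^k_J}{(1-\rho_*)^k} \tag{13}$$
*exist. If $m=2$, then $\rho_*=\varphi$ and $C\zeta^\infty=\varphi g(\xi^\infty)$.*

*Proof* The set $U$ is relatively open because $\gamma$ is continuous in $u$. Consider $u=\bar u+t\bar\xi+t^{3/2}\bar d+z$, where $z\in N^\perp$ is given by $z^q_B=0$, $z^q_J=t^m\bar\zeta$ and $(\mathcal I-\Pi)Lz=0$. For small $t$ we have $u\in P$ and $\Phi(u)=O(t^2)$. Since $\tau>m$, it follows that $\gamma(u;t,t^{3/2},1)\to0$ as $t\to0$. Thus $\bar u$ lies in the closure of $U$.

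We next show that $S(s_*)$ has spectral radius less than $1$. Write $\kappa_*=\kappa(s_*)<1$, and suppose that $\beta$ is an eigenvalue with $|\beta|\ge1$. Then $(\beta-\kappa_*)g'(\bar\xi)+\beta s_*\bar W$ is singular. So $g'(\bar\xi)+\lambda\bar W$ is singular for $\lambda=\beta s_*/(\beta-\kappa_*)$. But $\lambda-s_*=\kappa_*\lambda/\beta$, so $\lambda\in\Omega_m$, contrary to (A3). We may therefore choose a norm on $\Lambda$ in which $\|S(s_*)\|<1$.

Let $u^0\in U$, and update its scale by (9). The sequence $\{s_k\}$ starts at $1$ and does not depend on $u^0$. At step $k$, the four terms of $e$ are multiplied by $\rho_k$, $1/(2\rho_k)$, $2\rho_k^m$ and $\rho_k^\tau/(1-\rho_k)$, where $\rho_k=\rho(s_k)$. All four factors have limits below $1$. This follows from Lemma 2.1, from (8), and from $\rho_*^m\le(m/(m+1))^m\le4/9$. Hence $e_k=O(\theta^k\gamma_0)$ for some $\theta\in(\|S(s_*)\|,1)$.

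Suppose that $\gamma_j\le\hat\gamma$ for all $j<k$, where $\hat\gamma$ is small. By (11), $\chi_j=O(\theta^j\gamma_0)$ for $j\le k$, and there is a constant $c$ such that
$$\|b_{j+1}\|\le(\|S(s_j)\|+c\hat\gamma)\|b_j\|+c\theta^j\gamma_0,\qquad j<k.$$
Fix $\hat\gamma$ so small that the factor in parentheses is at most $\theta$ for all but finitely many $j$. Then $b_j=O((j+1)\theta^j\gamma_0)$ for $j\le k$. Summing (10), we obtain $\gamma_k\le c'\gamma_0$, where $c'\ge1$ does not depend on $k$ or $u^0$. If $\bar\gamma\le\hat\gamma/c'$, induction shows that these estimates hold for all $k$.

By (10), $(\xi_k,\zeta_k,d_k)$ converges to a point within $O(\bar\gamma)$ of $(\bar\xi,\bar\zeta,\bar d)$, while $b_k$, $e_k$ and $\chi_k$ tend to zero. Since $s_k\to s_*$ geometrically, $t_k/\rho_*^k$ and $a_k/(1-\rho_*)^k$ have positive finite limits. This proves (13). For $m=2$, the last assertion follows from $Cq^k_J=t_k^2(s_kg(\xi_k)+b_k)$ and $1-\varphi=\varphi^2$. ∎

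The next two examples explain the restriction on $\tau$ and the radius of the disk $\Omega_2$.

*Example 3.1* Let $F(x)=x^2$, $\sigma>0$ and $\tau=2$. Suppose that an LM sequence has the asymptotics of Theorem 3.1, so that $x^k\sim\xi\varphi^k$ with $\xi>0$, and $y^k\sim\varphi(x^k)^2$. Its iterates are eventually positive, and the optimality conditions for (3) give
$$(2x^2+y)\,xy\Big(\frac{x^+}x+\frac{y^+}y-1\Big)=-\sigma\|\Phi(u)\|^2\big(x^+-x+2x(y^+-y)\big).$$
The left side is $o(x^5)$, while the right side has exact order $x^5$. Hence Theorem 3.1 fails for $\tau=2$, although Theorem 2.1 remains true for this exponent [12].

*Example 3.2* Let $n=2$, $\bar x=0$, and
$$F_{1,2}(x)=(x_1+x_2)\big(x_1+x_2\pm\vartheta(x_1-x_2)\big),\qquad\vartheta\in\mathbb R.$$
Take $J=\{1,2\}$. Then $V$ and $\Lambda$ are copies of $\mathbb R^2$, with $A=C=\mathcal I$ and $g=F$. For $\bar\xi=(1,1)$ we have $\bar W=4\mathcal I$, and $g'(\bar\xi)$ has eigenvalues $8$ and $4\vartheta$. Thus (A3) means $|\vartheta+1|>\varphi$.

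Suppose instead that $|\vartheta+1|<\varphi$ and $\vartheta\ne-\varphi$. In the variables $x_1/x_2$ and $s_i=y_i/F_i(x)$, $i=1,2$, the Newton step is an analytic map near its fixed point $(1,\varphi,\varphi)$. It is feasible there, and it preserves the plane $s_1=s_2$. The computation in Step 4 gives
$$s_1^+-s_2^+=\Big(\frac{\varphi\vartheta}{\vartheta+\varphi}+o(1)\Big)(s_1-s_2),$$
and this multiplier has modulus above $1$. So a GN sequence can have the asymptotics of Theorem 3.1 along $(1,1)$ only if it eventually lies exactly on the surface $s_1=s_2$.

## 4 Domains of attraction that are not asymptotically thin

On the set $U$, the components $q_J$ are $O(t^m)$, so $U$ is thin near $\bar u$. We now show that for $m=2$, under further conditions, one step takes a whole cone of starting points into sets of this kind. The constraint $q_J\ge0$ is used in an essential way in the analysis of this step.

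**Theorem 4.1** *Let $m=2$ and $\tau>2$. Suppose that $Z$ is nonempty and bounded, that $(\bar\xi,\zeta,\bar d)$ is admissible for every $\zeta\in Z$, and that*
$$\eta\in V,\quad A\eta=0,\quad g'(\bar\xi)\eta\in\operatorname{im}C\quad\Longrightarrow\quad\eta=0. \tag{14}$$
*Then there are a feasible direction $\hat v$, arbitrarily close to $\bar\xi$, and $\alpha>0$ such that every sequence generated from $u^0\in P\cap K_\alpha(\hat v)$ satisfies (13). In particular, it converges to $\bar u$ with ratio $\varphi$.*

*Proof* For small $\varepsilon>0$, put $\hat v=\bar\xi+\varepsilon\bar d+\varepsilon^2\iota(\mathbf 1)$. For small $\alpha$, every $u=\bar u+h\in P\cap K_\alpha(\hat v)$ satisfies
$$\|h/t-\hat v\|\le\varepsilon^3,\qquad t\le\varepsilon^4,\qquad t^{\tau/2-1}\le\varepsilon^2,$$
where $t=\|h\|/\|\hat v\|$. The constants below do not depend on $\varepsilon$ or $u$.

*A comparison point.* Fix $\bar\zeta\in Z$. We look for $h'=t(\bar\xi+\eta')+\frac{\varepsilon t}2\bar d+z'$, with $\eta'\in V$ and $z'\in N^\perp$, such that
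$$(z')^q_B=0,\qquad(z')^q_J=t^2\Big(\bar\zeta-\frac{\bar\zeta\circ A\eta'}{A\bar\xi}\Big),\qquad H(u)+H'(u)(h'-h)=0.$$
By (6), the unknowns are $\eta'$ and $f=(\mathcal I-\Pi)Lz'/t^2$. After division by $t^2$, the last equation is a linear system whose coefficients differ by $O(\varepsilon)$ from those of
$$(g'(\bar\xi)+\bar W)\eta'=0,\qquad f+(\mathcal I-\Pi)\big(G(\bar\xi)+G'(\bar\xi)\eta'\big)=0.$$
This system is nonsingular by (A3). Hence $h'$ exists, with $\eta'=O(\varepsilon)$ and $z'=O(t^2)$. It follows that $u'=\bar u+h'\in P$ and $h'-h=O(\varepsilon t)$.

The $B$-, $J$- and $D$-rows of $\Phi(u)+\Phi'(u)(h'-h)$ are
$$q_B\circ(p'_B-p_B),\qquad p_J\circ q'_J+q_J\circ(p'_J-p_J),\qquad Q_h(h'-h/2).$$
Each is $O(\varepsilon^3t^2)$, and so is $\|\Phi(u)\|^{\tau/2}\|h'-h\|$. Therefore, for any next iterate $u^+$, the difference $v=u^+-u'$ satisfies
$$\Phi'(u)v=O(\varepsilon^3t^2).$$

*The actual step.* Write $v=t\eta+\varepsilon td^\circ+z^\circ$ with $(\eta,d^\circ,z^\circ)\in V\times N_1\times N^\perp$. Put $\nu=1+\|\eta\|+\|d^\circ\|+\|z^\circ\|/t^2$, so that $v/t=\eta+O(\varepsilon\nu)$. The four groups of rows give the following.

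- The $B$-rows give $v^q_B=O(\varepsilon^3t^2\nu)$.
- The $J$-rows give $q_J\circ v^p_J=O(\varepsilon^3t^2+t^3\nu)$. Since $q_J\ge\frac12\varepsilon^2t\mathbf 1$, we get $A\eta=O(\varepsilon\nu)$.
- In the $D$-rows, $Q_h=\varepsilon t(Q_{\bar d}+O(\varepsilon^2))$. Hence $d^\circ=O(\varepsilon\nu)$, by (A1).
- The $H$-rows give $Lz^\circ/t^2+G'(\bar\xi)\eta=O(\varepsilon\nu)$.

Applying $\Pi$ to the last relation, we obtain
$$g'(\bar\xi)\eta-Cv^q_J/t^2=O(\varepsilon\nu).$$
Together with the bound on $A\eta$ and with (14), this gives $\eta=O(\varepsilon\nu)$. Hence $\zeta^+=q^+_J/t^2$ satisfies $C\zeta^+=g(\bar\xi)+O(\varepsilon\nu)$.

Since $\zeta^+\ge0$, Hoffman's error bound for linear systems [9] yields $\operatorname{dist}(\zeta^+,Z)=O(\varepsilon\nu)$. As $Z$ is bounded, $v^q_J/t^2=O(1+\varepsilon\nu)$. By (6), $z^\circ/t^2=O(1+\varepsilon\nu)$ as well. Thus $\nu=O(1+\varepsilon\nu)$, and so $\nu=O(1)$ for small $\varepsilon$.

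*Conclusion.* Measure $u^+$ in the scale $(t,\varepsilon t/2,1)$. We have shown that
$$\xi=\bar\xi+O(\varepsilon),\qquad d=\bar d+O(\varepsilon),\qquad\operatorname{dist}(\zeta,Z)=O(\varepsilon).$$
Moreover, $z=O(t^2)$, $q^+_B=O(\varepsilon^3t^2)$ and $\Phi(u^+)=O(t^2)$, so $e+\chi=O(\varepsilon)$.

Theorem 3.1 assigns a number $\bar\gamma(\bar\zeta)>0$ to each $\bar\zeta\in Z$. Finitely many of the open balls with center $\bar\zeta$ and radius $\bar\gamma(\bar\zeta)/2$ cover $Z$. For small $\varepsilon$, the point $u^+$ therefore lies in the set $U$ associated with one of their centers. ∎

With a single degenerate index and a one-dimensional null space, the assumptions reduce to a sign condition.

**Corollary 4.1** *Let $m=2$ and $\tau>2$, and let $j$ be the only index outside $B$. Suppose that $\ker\Phi'(\bar u)$ is spanned by a vector $\bar\xi$ with $\bar\xi^p_j>0$ and $\bar\xi^q_j=0$. Take $J=\{j\}$ and $D=\emptyset$. Then $\Lambda$ is spanned by a single vector $\ell$, and the conclusion of Theorem 4.1 holds provided that*
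$$\big\langle\ell,H''(\bar u)[\bar\xi,\bar\xi]\big\rangle\,\Big\langle\ell,\frac{\partial H}{\partial q_j}(\bar u)\Big\rangle<0.$$

*Proof* Here $V=N=\operatorname{span}\{\bar\xi\}$, and $\dim\Lambda=1$ by (5). By the sign condition, $g(\bar\xi)\ne0$ and $Z$ consists of one positive number. The identity $(g'(\bar\xi)+\lambda\bar W)\bar\xi=(2+\lambda)g(\bar\xi)$ gives (A3). Since $A$ is injective, (14) holds. ∎

*Example 4.1* The NCP with $F(x)=(x_1^2,x_1x_2)$ has the solution set $\{0\}\times\mathbb R_+$. At $\bar x=0$, take $J=\{1,2\}$ and any $\bar\xi>0$. Then $A=C=\mathcal I$, $Z=\{F(\bar\xi)\}$, and
$$\det(g'(\bar\xi)+\lambda\bar W)=(2+\lambda)(1+\lambda)\bar\xi_1^2.$$
By Theorem 4.1, the origin attracts a cone of starting points with ratio $\varphi$, although it is not an isolated solution.

## 5 The monotone nonlinear complementarity problem

Let $\bar x$ solve (2), and put $\bar u=(\bar x,F(\bar x))$ and $M=F'(\bar x)$. Throughout this section, $F$ is monotone on $\mathbb R^n_+$, has a Lipschitzian second derivative near $\bar x$, and satisfies
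$$\|x-\bar x\|^2=O(\|\min\{x,F(x)\}\|)\quad\text{as }x\in\mathbb R^n_+\text{ tends to }\bar x. \tag{15}$$

Let $I_>$, $I_=$ and $I_<$ be the sets of indices for which $\bar x_i$ is greater than, equal to, and less than $F_i(\bar x)$, respectively. The solutions $h=(h^x,h^y)$ of the linearized problem form the cone
$$\mathcal K=\{h\mid h^y=Mh^x,\ h^y_{I_>}=0,\ h^x_{I_<}=0,\ h^x_{I_=}\ge0,\ h^y_{I_=}\ge0,\ \langle h^x,h^y\rangle=0\}.$$
For $\beta\in(0,1]$ and $\bar\mu>0$, define the wide neighborhood of the central path
$$\mathcal N(\beta,\bar\mu)=\{(x,y)>0\mid y=F(x),\ \beta\mu\mathbf 1\le x\circ y\le\mu\mathbf 1\text{ for some }\mu\in(0,\bar\mu]\}.$$

**Theorem 5.1** *Under the assumptions of this section, let $\tau>2$ and $\beta\in(0,1]$. Then there is $\bar\mu>0$ such that $\bar u$ lies in the closure of $\mathcal N(\beta,\bar\mu)$, and every point of some open set containing $\mathcal N(\beta,\bar\mu)$ generates a unique sequence, which converges to $\bar u$. The rate is as follows.*

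- *(a) If $\mathcal K=\{0\}$ and $I_==\emptyset$, convergence is quadratic.*
- *(b) If $\mathcal K=\{0\}$ and $I_=\ne\emptyset$, the ratio is $1/2$.*
- *(c) If $\mathcal K\ne\{0\}$, the ratio is $\varphi$.*

*In case (c), $\Phi$ is not 2-regular at $\bar u$ in any feasible direction from $\ker\Phi'(\bar u)$. In this case there is also a cone of starting points as in Theorem 4.1, provided that $\dim\mathcal K=1$, or $M=0$, or some $\xi\in\mathcal K$ satisfies*
$$\langle F''(\bar x)[\xi^x,\eta^x],\eta^x\rangle>0\quad\text{for all }\eta\in\operatorname{span}\mathcal K\setminus\{0\}. \tag{16}$$

To prove the theorem, we first choose $J$ and $D$. The matrix $M$ is positive semidefinite, so
$$\langle\ell,M\ell\rangle=0\iff M\ell=-M^\top\ell. \tag{17}$$
Hence $\mathcal K$ is a convex polyhedral cone. Let $J$ consist of those $i\in I_=$ for which $(h^x_i,h^y_i)$ does not vanish identically on $\mathcal K$, and let $D=I_=\setminus J$.

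For $i\in J$, convexity and complementarity imply that only one member of the pair can be nonzero on $\mathcal K$. We name that member $p_i$. Then
$$\mathcal K=\{\eta\in V\mid A\eta\ge0\},$$
and there is $\bar h\in\mathcal K$ with $A\bar h>0$. In particular, $V=\operatorname{span}\mathcal K$.

The next two lemmas produce admissible triples. Their existence arguments are of a kind familiar from the theory of weighted central paths [13].

**Lemma 5.1** *The mapping $\eta\mapsto\eta^x$ is a bijection of $V$ onto $\Lambda$, and $\langle\eta^x,C\zeta\rangle=\langle A\eta,\zeta\rangle$. For every positive $c_D\in\mathbb R^D$, there is $\bar d\in N_1$ that satisfies (A1) and $\bar d^p_D\circ\bar d^q_D=c_D$.*

*Proof* The symmetric form $\{h,\eta\}=\langle h^x,\eta^y\rangle+\langle h^y,\eta^x\rangle$ has the same expression in the variables $(p,q)$. For $\ell\in\mathbb R^n$, let $\ell^\sharp=(\ell,-M^\top\ell)$ in the variables $(x,y)$. Then $\{h,\ell^\sharp\}=-\langle\ell,Lh\rangle$. So $\ell\in\Lambda$ if and only if the $q$-part and the $p_D$-part of $\ell^\sharp$ vanish.

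Likewise, $(\ell,M\ell)\in V$ if and only if its $q$-part and $p_D$-part vanish. Either condition implies $\langle\ell,M\ell\rangle=0$, and then $\ell^\sharp=(\ell,M\ell)$ by (17). This proves the bijection. It also gives $\langle\eta^x,C\zeta\rangle=\{\iota(\zeta),\eta\}=\langle A\eta,\zeta\rangle$.

By (5), $\dim N_1=|D|$. The mapping $h\mapsto h_D$ therefore takes $N_1$ bijectively onto a subspace $Y\subset\mathbb R^D\times\mathbb R^D$ of dimension $|D|$. On $Y$ we have $\langle p,q\rangle\ge0$. No larger subspace has this property, because $(p,q)\mapsto p+q$ is injective on any such subspace.

We claim that $Y$ contains a positive vector. Otherwise, by separation, there is a nonzero $(p',q')\ge0$ with $\langle p,q'\rangle+\langle q,p'\rangle=0$ for all $(p,q)\in Y$. Then $\langle p,q\rangle\ge0$ on $Y+\operatorname{span}\{(p',q')\}$. Hence $(p',q')\in Y$, and so $\langle p',q'\rangle=0$. Adding a large multiple of $\bar h$ to the preimage of $(p',q')$ gives an element of $\mathcal K$ with nonzero $D$-part. This contradicts the definition of $D$.

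Let $(p,q)\in Y$ be positive, and let $(p',q')\in Y$ satisfy $q\circ p'+p\circ q'=0$. Then $0\le\langle p',q'\rangle=-\sum_i(q_i/p_i)(p'_i)^2$, so $(p',q')=0$. Thus (A1) holds at every positive vector of $Y$, and $(p,q)\mapsto p\circ q$ is an open mapping on the positive part of $Y$.

The image of this mapping is also closed in the open orthant. Indeed, for a fixed positive $(p^0,q^0)\in Y$, the inequality $\langle p-p^0,q-q^0\rangle\ge0$ bounds $(p,q)$ in terms of $\langle p,q\rangle$. By connectedness, the image is the whole open orthant. ∎

We now identify $V$ with $\Lambda$, using the inner product of $\Lambda$. Then $C=A^\top$, and
$$\langle g'(\xi)\eta,\eta\rangle=\langle F''(\bar x)[\xi^x,\eta^x],\eta^x\rangle\ge0\quad\text{for }\xi\in\mathcal K,\ \eta\in V. \tag{18}$$
The inequality holds because $\langle F'(\bar x+t\xi^x)\eta^x,\eta^x\rangle$ is nonnegative for small $t\ge0$ and vanishes at $t=0$.

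**Lemma 5.2** *Let $\mathcal K\ne\{0\}$. Then $J\ne\emptyset$. For every positive $c_J\in\mathbb R^J$, there is $\bar\xi\in V$ such that $\bar\xi$ and $\bar\zeta=c_J/A\bar\xi$ satisfy (A2), (A3) and (14). The corresponding set $Z$ is bounded.*

*Proof* *Step 1: a consequence of the error bound.* We show that
$$\xi\in\mathcal K,\quad g(\xi)=A^\top\zeta,\quad\zeta\ge0,\quad\langle\zeta,A\xi\rangle=0\quad\Longrightarrow\quad\xi=0. \tag{19}$$
Given such $\xi$ and $\zeta$, let $I=B\cup\{j\in J\mid(A\xi)_j>0\}$. Consider the following problem in $h$:
$$Lh+G(\xi)=0,\qquad h^q_I=0,\qquad h^p_i\ge0,\ \ h^q_i\ge0,\ \ h^p_ih^q_i=0\quad(i\notin I).$$
This is an affine complementarity problem over a polyhedral cone, with the positive semidefinite matrix $M$. Such a problem is solvable whenever its linear constraints are consistent [4, Theorem 2.4.7].

Here they are consistent. Since $\Pi(L\iota(\zeta)+G(\xi))=0$, the first equation has a solution in $\iota(\zeta)+E$, and this solution has $h^q_I=0$. Adding a large multiple of a vector $\bar d$ from Lemma 5.1, and then a large multiple of $\bar h$, enforces the inequalities.

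Let $h$ be a solution. For small $t>0$, the point $(x,y)=\bar u+t\xi+t^2h$ is nonnegative and complementary, and $F(x)-y=O(t^3)$. Thus $\min\{x,F(x)\}=O(t^3)$. By (15), $\xi^x=0$, which proves (19).

*Step 2: definiteness on $\ker A$.* We show that, for $\xi,\eta\in V$,
$$A\xi>0,\quad A\eta=0,\quad\langle g'(\xi)\eta,\eta\rangle=0\quad\Longrightarrow\quad\eta=0. \tag{20}$$
The linear function $\xi'\mapsto\langle g'(\xi')\eta,\eta\rangle$ is nonnegative on $\mathcal K$ and vanishes at the point $\xi$, which is interior to $\mathcal K$ in $V$. So it vanishes on $V$. Since $\pm\eta\in\mathcal K$, (18) shows that $g'(\eta)$ is skew-symmetric. For all $\xi'\in V$, we obtain
$$0=\langle g'(\xi')\eta,\eta\rangle=\langle g'(\eta)\xi',\eta\rangle=-2\langle\xi',g(\eta)\rangle.$$
Hence $g(\eta)=0$, and (19) gives $\eta=0$.

If $J$ were empty, (20) with $\xi=0$ would give $V=\{0\}$. So $J\ne\emptyset$.

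*Step 3: existence of $\bar\xi$.* By (18), $g$ is monotone on $\mathcal K$. Its sum with the normal cone mapping of $\mathcal K$ is therefore maximal monotone. The sum remains maximal monotone after adding the subdifferential of $-\sum_jc_j\log(A\xi)_j$, whose domain is a nonempty open subset of $\mathcal K$. By Minty's theorem (for these facts, see [16, Chapter 12]), for each $\varepsilon>0$ there is $\xi_\varepsilon$ with
$$A\xi_\varepsilon>0,\qquad g(\xi_\varepsilon)+\varepsilon\xi_\varepsilon=A^\top(c_J/A\xi_\varepsilon).$$
In particular, $\langle g(\xi_\varepsilon),\xi_\varepsilon\rangle\le\sum_jc_j$.

Suppose that $\xi_\varepsilon$ is unbounded as $\varepsilon\to0$. Then $\xi_\varepsilon/\|\xi_\varepsilon\|$ has a limit point $\xi\in\mathcal K\setminus\{0\}$ with $g(\xi)\in A^\top\mathbb R^J_+$ and $\langle g(\xi),\xi\rangle\le0$. This contradicts (19), so $\xi_\varepsilon$ is bounded. Taking the inner product of the equation with $\bar h$ shows that $c_J/A\xi_\varepsilon$ is bounded too. Any limit point $\bar\xi$ satisfies (A2) with $\bar\zeta=c_J/A\bar\xi$.

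*Step 4: the remaining conditions.* Let $\lambda\in\Omega_2$, so that $\operatorname{Re}\lambda>0$. Suppose that $(g'(\bar\xi)+\lambda\bar W)(\eta_1+\mathrm i\eta_2)=0$ with $\eta_1,\eta_2\in V$. The operator $\bar W=A^\top\operatorname{diag}(\bar\zeta/A\bar\xi)A$ is symmetric. Taking the real part of the Hermitian product with $\eta_1+\mathrm i\eta_2$ therefore gives
$$\sum_{i=1}^2\Big(\langle g'(\bar\xi)\eta_i,\eta_i\rangle+\operatorname{Re}\lambda\,\langle\bar W\eta_i,\eta_i\rangle\Big)=0. \tag{21}$$
All terms are nonnegative, so all vanish. Since $\bar\zeta>0$, we get $A\eta_i=0$, and (20) gives $\eta_i=0$. This proves (A3).

If $A\eta=0$ and $g'(\bar\xi)\eta\in\operatorname{im}A^\top$, then $\langle g'(\bar\xi)\eta,\eta\rangle=0$. So (14) also follows from (20). Finally, $Z$ is bounded because $\langle\zeta,A\bar\xi\rangle$ is constant on it. ∎

*Proof of Theorem 5.1* Consider positive points $u^j=(x^j,F(x^j))$ with complementarity products $\mu_jc^j$, where $\mu_j\to0$ and $c^j\to c\in[\beta,1]^n$. By compactness, it suffices to show that such sequences exist and tend to $\bar u$, and that for large $j$ the asserted convergence holds from a neighborhood of $u^j$.

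Take $\bar d$ from Lemma 5.1 for the vector $c_D$. If $\mathcal K\ne\{0\}$, take $\bar\xi$ and $\bar\zeta$ from Lemma 5.2 for the vector $c_J$. If $\mathcal K=\{0\}$, then $V=\{0\}$ and $J=\emptyset$, and we set $\bar\xi=0$.

*Location of the starting points.* For small $t>0$ and $c'$ near $c$, we solve the system $H(u)=0$, $p\circ q=t^3c'$ in the form
$$u=\bar u+t\xi+t^{3/2}d+t^2z,\qquad(\xi,d,z)\in V\times N_1\times N^\perp. \tag{22}$$
Divide the $H$- and $B$-rows by $t^2$, and the other rows by $t^3$. As $(t,c')\to(0,c)$, the resulting system and its Jacobian with respect to $(\xi,d,z)$ converge, uniformly on bounded sets, to those of
$$Lz+G(\xi)=0,\qquad\bar p_B\circ z^q_B=0,\qquad A\xi\circ z^q_J=c_J,\qquad d^p_D\circ d^q_D=c_D.$$
By (6) and (7), this limit system has a solution $(\bar\xi,\bar d,\bar z)$ with $\bar z^q_B=0$ and $\bar z^q_J=\bar\zeta$.

Its Jacobian at that point is nonsingular. Indeed, a null vector $(\eta,d^\circ,z^\circ)$ has $d^\circ=0$ by (A1). It also satisfies $(z^\circ)^q_B=0$ and $(z^\circ)^q_J=-\bar\zeta\circ A\eta/A\bar\xi$. Then $(g'(\bar\xi)+\bar W)\eta=0$, so $\eta=0$, and $z^\circ=0$ by (6).

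The implicit function theorem now gives solutions (22) with $(\xi,d,z)\to(\bar\xi,\bar d,\bar z)$ as $(t,c')\to(0,c)$. They satisfy $p>0$, and hence $q>0$. Taking $c'=c=\mathbf 1$ shows that $\bar u$ lies in the closure of $\mathcal N(\beta,\bar\mu)$.

Two positive points $(x,y)$ and $(x',y')$ on the graph of $F$ with equal products must coincide. Otherwise $\langle x-x',y-y'\rangle<0$, contrary to monotonicity. Thus, for large $j$, the point $u^j$ is the solution (22) with $t=t_j=\mu_j^{1/3}$ and $c'=c^j$.

*Case (a).* Here $\ker\Phi'(\bar u)=N=\{0\}$. Comparison with $v=\bar u-u$ in (3) gives $\Phi(u)+\Phi'(u)(u^+-u)=O(\|u-\bar u\|^2)$. Hence $u^+-\bar u=O(\|u-\bar u\|^2)$ for all $u\in P$ near $\bar u$.

*Case (b).* Here $\ker\Phi'(\bar u)=N_1$ and $\bar d\ne0$. The $D$-rows of $\Phi'(\bar u)$ vanish, and those of $\Phi''(\bar u)[\bar d,\eta]$ equal $Q_{\bar d}\eta$. So (A1) gives 2-regularity in the direction $\bar d$. All null directions near $\bar d$ are feasible, since they have zero $q_B$-part and positive $D$-part. Theorem 2.1 therefore applies with $\bar v=\bar d$. By (22), $u^j$ lies in the interior of $P\cap K_\alpha(\bar d)$ for large $j$.

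*Case (c).* The triple $(\bar\xi,\bar\zeta,\bar d)$ is admissible. Since $\Phi(u^j)=O(t_j^3)$, (22) gives $\gamma(u^j;t_j,t_j^{3/2},1)\to0$. For large $j$, the point $u^j$ thus lies in the interior of the set $U$ of Theorem 3.1. The failure of 2-regularity follows from Proposition 2.1.

For the last assertion, it remains to check (A3) for every $\zeta\in Z$, since the other assumptions of Theorem 4.1 hold by the lemmas. If $M=0$, then $A$ is surjective and $Z=\{\bar\zeta\}$. If (16) holds, choose $\varepsilon>0$ with $\bar\xi-\varepsilon\xi\in\mathcal K$. Then $g'(\bar\xi)=g'(\bar\xi-\varepsilon\xi)+\varepsilon g'(\xi)$ is positive definite, and (21) gives (A3) for all $\zeta\ge0$. Finally, if $\dim\mathcal K=1$, then (16) holds with $\xi=\bar\xi$, because $\langle g(\bar\xi),\bar\xi\rangle=\sum_{j\in J}c_j>0$. ∎

*Example 5.1* Let $\bar x=0$ and
$$F(x)=\big((x_1+x_2)^2+x_1-x_2,\ (x_1+x_2)^2-x_1+x_2,\ x_3\big).$$
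This is the gradient of a function that is convex on $\mathbb R^3_+$. For small $x\ge0$, the product $\langle x,F(x)\rangle$ is at least a positive multiple of $\|x\|^3$, and it is $O(\|x\|\,\|\min\{x,F(x)\}\|)$. Hence (15) holds.

The cone $\mathcal K$ is the ray generated by $h^x=(1,1,0)$, $h^y=0$. So $J=\{1,2\}$, $D=\{3\}$, and $Z$ is a segment. From a cone of starting points, three rates occur in the same sequence: $x_1$ and $x_2$ decay like $\varphi^k$, while $x_3$ and $y_3$ decay like $2^{-k}$, and $y_1+y_2$ decays like $\varphi^{2k}$.

## 6 Concluding remarks

Critical solutions of complementarity systems can attract Newton-type iterates even when 2-regularity fails in all feasible null directions. For smooth monotone problems satisfying (15), the solution always attracts the well-centered points near it, and the rate is determined by first-order data alone.

This matters for acceleration. Doubling the step, as in [15], is designed for the ratio $1/2$. Under (13) with $m=2$, the factor that removes the leading error term is $1/(1-\varphi)\approx2.618$.

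The ratio $\varphi$ cannot in general be claimed from a full neighborhood. In Example 2.1 with $m=2$, starting points with $x>0$ and $y=0$ give the ratio $1/2$. We have not shown that the domain in Theorem 5.1(c) contains a cone without the additional conditions stated there, and for $m\ge3$ we have obtained only an open domain. The LP-Newton method and the LM method with $\tau\le2$ are not covered. Example 3.1 shows that the asymptotics already change at $\tau=2$.
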